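# A Short Proof of the Recovery Threshold for Robust Rank-One Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the completion of a positive rank-one matrix when each row and column meets at most $F$ corrupted columns or rows in its revealed entries. The main theorem of Ma and Olshevsky says that their M-MSR algorithm is optimal for random revealed entries, with threshold $(\log n+2F\log\log n)/n$. We give a self-contained proof in three short lemmas. Convergence comes from counting the edges between two sets, and one binomial estimate controls the random graph. The proof also gives a geometric rate and a lower bound against all algorithms.

We then examine the criterion for arbitrary graphs from which the theorem was first derived. We show that it needs correction and prove corrected versions.

## 1 Introduction

Robust matrix completion asks for a low-rank matrix when only some of its entries are known and some of those are false. The rank-one case arises in crowdsourcing. Under the single-coin Dawid–Skene model, the rescaled agreement rates of honest workers are entries of a rank-one matrix, while a dishonest worker spoils a whole row and column.

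Ma and Olshevsky [1] proposed the M-MSR algorithm for this problem and identified its threshold on random bipartite graphs. Their argument starts with a four-case analysis of the iteration on $(2F+1)$-robust graphs. It then establishes thresholds for minimum degree, connectivity and robustness, and ends with an impossibility theorem from distributed computing.

We prove their theorem directly. The nodes that may still hold an extreme value form a sequence of sets, and along this sequence the integer $\sum_z(\deg z-2F)$ strictly decreases. The whole proof occupies Appendices A and B and quotes no earlier theorem. It does not use Appendix C, which treats arbitrary graphs.

**Notation and conventions:** $e(S,T)$ is the number of edges between disjoint sets $S$ and $T$; $\deg z$ is the degree of $z$; $f\approx g$ means $f/g\to1$; "with high probability" means with probability tending to $1$ as $n\to\infty$. As in the proofs of [1], the integer $F\ge0$ is fixed.

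## 2 Related Work

**Matrix Completion:** M-MSR adds a filter to an alternating scheme of the kind studied by Gamarnik and Misra [2]. The algorithm and the change of variables in Section 4 are taken from [1].

**Resilient Consensus:** LeBlanc et al. [3] and Vaidya, Tseng and Liang [4] analyzed filtered averaging in which every node gives positive weight to its own value. We borrow from [4] the idea of splitting the values at their midpoint and following a geometrically shrinking margin. The condition in our Theorem 2(b), and the idea of its necessity proof, come from these two papers. The two-scenario argument in our lower bound is classical in this field.

In [3, 4], the self-weight keeps a node with a moderate value from jumping to an extreme one. M-MSR has no self-weight, so those proofs do not apply to it. The proof in [1] follows [3] and shows that some node leaves the extreme sets, but does not rule out that others enter. Our decreasing integer handles this difficulty. It is a relative of the energy for symmetric threshold networks [5, 6], which we use directly in Appendix C.

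**Random Graphs:** Zhang, Fata and Sundaram [7] found the robustness threshold of Erdős–Rényi graphs. Moradi Shahrivar, Pirani and Sundaram [8] found it for multipartite graphs by proving property (E1) below, which already shortens the probabilistic part of [1]. We follow their union bound, replacing its binomial sums by one exponential moment. We also use their observation that the row degrees are independent.

## 3 Problem Setup and Formulation

Let $a,b$ be unknown positive vectors. We observe positive numbers $X_{ij}$ for $(i,j)\in\Omega$. An observed entry is *right* if $X_{ij}=a_ib_j$, and *wrong* otherwise.

**Definition 1.** *The bipartite graph $G$ has the rows as one side, the columns as the other, and edge set $\Omega$. Its node set is $V$.*

**Definition 2.** *A set $A\subseteq V$ is **$F$-local** if no node has more than $F$ neighbors in $A$.*

**Definition 3.** *The data are **corrupted on $A$** if every wrong entry lies in a row or column of $A$. Nodes in $A$ are **corrupted** and the others are **normal**. The corruption is **$F$-local** if $A$ is.*

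This is the model of wholly corrupted rows and columns that [1] describes and uses in its impossibility arguments. Read literally, Definition 3 of [1] is narrower, since it puts both ends of each wrong entry in $A$. Theorem 1(a) below covers both readings.

**Definition 4** [3]**.** *A set of nodes is **$r$-reachable** if one of its members has at least $r$ neighbors outside it. A graph is **$r$-robust** if it has no two disjoint nonempty sets that both fail to be $r$-reachable.*

An algorithm *recovers* the normal rows and columns if its estimate of $a_ib_j$ converges to $a_ib_j$ for all normal $i$ and $j$.

## 4 The M-MSR method

> **Algorithm (M-MSR [1]).** Start from positive vectors $u,v$ and alternate two steps. The estimate is $uv^\top$.
>
> *Row step.* Each row $i$ sorts the proposals $X_{ij}/v_j$ from its neighbors. Among the $F$ smallest it discards those below $u_i$, and among the $F$ largest it discards those above $u_i$. It replaces $u_i$ by a convex combination of the remaining proposals.
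>
> *Column step.* Each column $j$ updates $v_j$ in the same way from the proposals $X_{ij}/u_i$.

The weights may change from step to step, but are at least some fixed $\alpha>0$.

Define the *value* of row $i$ as $k_i=u_i/a_i$, and that of column $j$ as $k_j=b_j/v_j$. Then
$$u_iv_j=a_ib_j\,k_i/k_j. \tag{1}$$
Put $\rho_{ij}=X_{ij}/(a_ib_j)$. We say that column $j$ sends row $i$ the *message* $\rho_{ij}k_j$, and that row $i$ sends column $j$ the message $k_i/\rho_{ij}$. Along a right entry, the message is the sender's value.

A message $\mu$ corresponds to the proposal $a_i\mu$ at a row and $b_j/\mu$ at a column. The filter is unchanged by reversing the order. Hence every node filters its messages against its own value, and then takes a weighted arithmetic mean (rows) or harmonic mean (columns).

Let $I(t)$ be the smallest interval containing all normal values after $t$ steps. An algorithm with $I(t)\subseteq I(0)$ for all $t$ is called *skew-nonamplifying* in [1].

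## 5 Convergence Analysis

Let $\mathcal G_{n,n,p}$ be the random bipartite graph with $n$ nodes per side and independent edges of probability $p$. Let $x\to\infty$ with $x=o(\log\log n)$.

**Theorem 1(a).** *Suppose $G=\mathcal G_{n,n,p}$ with*
$$p\ge\frac{\log n+2F\log\log n+x}{n}. \tag{2}$$
*With high probability, for every $F$-local corruption and every initialization, M-MSR is skew-nonamplifying and recovers the normal rows and columns at a geometric rate.*

Changing the sign of $x$ makes recovery impossible.

**Theorem 1(b).** *Suppose $G=\mathcal G_{n,n,p}$ with*
$$p=\frac{\log n+2F\log\log n-x}{n}.$$
*With high probability, no algorithm recovers the normal rows and columns of every instance with $F$-local corruption.*

These statements contain Theorem 1 of [1], which gives no rate and excludes only skew-nonamplifying algorithms.

For arbitrary graphs, Theorem 2 of [1] asserts that M-MSR succeeds if and only if $G$ is $(2F+1)$-robust. We prove the following.

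**Theorem 2.**

*(a) If $G$ is $(2F+1)$-robust and every row and column has at most $F$ wrong entries, then M-MSR recovers all of $ab^\top$.*

*(b) Suppose all degrees are at least $3F+1$, and let $A$ be $F$-local. M-MSR recovers the normal rows and columns, for all data corrupted on $A$ and all initializations, if and only if $G-A$ is $(F+1)$-robust. In particular, it does so when $G$ is $(2F+1)$-robust.*

Under the literal Definition 3 of [1], every wrong entry at a node leads to a corrupted neighbor, so there are at most $F$ of them. Part (a) therefore contains the full sufficiency assertion of [1] under that definition. The remaining differences from [1] are explained by two examples.

**Proposition 1.**

*(a) For $F\ge1$, the graph $K_{3F+1,3F+1}$ is not $(2F+1)$-robust, yet M-MSR succeeds on it under every $F$-local corruption.*

*(b) For $F=10$, there are a $(2F+1)$-robust graph, an $F$-local corruption in the sense of our Definition 3, an initialization and time-varying weights for which M-MSR fails.*

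## 6 Discussion and Conclusions

The recovery threshold has two elementary causes. Below it, one row has too few entries to outvote $F$ corrupted columns. Above it, edge expansion forces the extreme values to die out.

One question about arbitrary graphs is not settled here. Proposition 1(b) uses time-varying weights. We do not know whether $(2F+1)$-robustness alone suffices against wholly corrupted rows and columns when the weights are uniform. This has no bearing on Theorem 1.

## A Convergence Analysis for Expanding Graphs

### A.1 One step of the algorithm

Write $I(0)=[m_0,M_0]$ and $\beta=\alpha m_0/M_0$.

**Lemma 1.** *Suppose all degrees exceed $2F$. Then $I(t+1)\subseteq I(t)$. Moreover, let $I(t)\subseteq[m,M]$ and $\delta\ge0$. If a normal node receives $F+1$ messages that are at most $M-\delta$ in step $t+1$, its new value is at most $M-\beta\delta$. If it receives $F+1$ messages that are at least $m+\delta$, its new value is at least $m+\beta\delta$.*

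*Proof.* All but at most $F$ of the messages to a normal node are normal values. A message outside $I(t)$ is therefore among the $F$ smallest or $F$ largest. It also lies beyond the node's own value, so it is discarded. This gives $I(t+1)\subseteq I(t)$.

The new value is a convex combination of the retained messages $\mu_l$ with coefficients at least $\beta$. This is clear for a row. For a column, the harmonic mean $h$ with weights $w_l$ satisfies
$$h=\sum_l\frac{w_lh}{\mu_l}\,\mu_l,\qquad \sum_l\frac{w_lh}{\mu_l}=1,\qquad \frac{w_lh}{\mu_l}\ge\beta .$$
Since the degree exceeds $2F$, the $(F+1)$-st smallest and $(F+1)$-st largest messages are retained. Both bounds follow. $\square$

### A.2 Convergence

**Lemma 2.** *Suppose $G$ has $n$ nodes per side and satisfies:*

*(E1) $e(U,V\setminus U)>2F|U|$ whenever $1\le|U|\le n$;*

*(E2) $e(S,T)>2Fn$ whenever $S,T$ lie on opposite sides and $|S|,|T|\ge n/2$.*

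*Then, under any $F$-local corruption, M-MSR is skew-nonamplifying and recovers the normal rows and columns at a geometric rate.*

*Proof.* By (E1), all degrees exceed $2F$, so Lemma 1 applies. Fix a time $t$ and write $I(t)=[m,M]$ and $D=M-m$.

On the side that sends messages next, consider the normal nodes strictly above the midpoint of $I(t)$ and those strictly below it. One of these sets has size at most $n/2$. As Lemma 1 is symmetric, we may assume it is the first, and we call it $S_0$. Alternating between the sides, define
$$S_{r+1}=\{z\text{ on the other side}:\ z\text{ has at most }2F\text{ neighbors outside }S_r\}.$$

*The sets die out.* Put $\varphi(S)=\sum_{z\in S}(\deg z-2F)$, a sum of positive integers. Let $S=S_r$ and $T=S_{r+1}$, and assume inductively that $|S|\le n/2$. At most $2F|T|\le2Fn$ edges go from $T$ to nodes outside $S$, so (E2) gives $|T|<n/2$.

If $S\cup T$ is nonempty, (E1) says that more than $2F|S|+2F|T|$ edges leave it. At most $2F|T|$ of them start in $T$, so more than $2F|S|$ start in $S$. These two counts say exactly that
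$$\varphi(T)\le e(S,T)<\varphi(S).$$
Since $\varphi(S_0)\le K:=|\Omega|$, we get $S_K=S_{K+1}=\emptyset$.

*The values follow the sets.* We claim that at time $t+r$, every normal node on the side of $S_r$ but outside $S_r$ has value at most $M-\beta^rD/2$. For $r=0$ this is the definition of $S_0$. A normal node on the next side that is outside $S_{r+1}$ has at least $2F+1$ neighbors outside $S_r$. At least $F+1$ of them are normal, so Lemma 1 gives the induction step.

Taking $r=K$ and $r=K+1$ covers both sides. Thus the length of $I$ shrinks by a factor of at most $1-\beta^{K+1}/2$ every $K+1$ steps. Normal values stay at least $m_0>0$, so (1) completes the proof. $\square$

## B Convergence Analysis for Random Graphs

### B.1 Expansion of the random bipartite graph

**Lemma 3.** *Under (2), $\mathcal G_{n,n,p}$ satisfies (E1) and (E2) with high probability.*

*Proof.* Adding edges preserves both properties, so assume equality in (2). Put $q=p(1-1/\log n)$, so that $np-2\le nq\le np$ for large $n$. If $Z\sim\mathrm{Bin}(N,p)$, then $\mathbb E[(\log n)^{-Z}]=(1-q)^N$. Markov's inequality gives
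$$\mathbb P(Z\le h)\le(\log n)^h e^{-qN}. \tag{3}$$
Hence (E2) fails with probability at most
$$4^n(\log n)^{2Fn}e^{-qn^2/4}=\big(n^{-1/4+o(1)}\big)^n\to0 .$$

A set of $s_1$ rows and $s_2$ columns, with $s=s_1+s_2$, has $sn-2s_1s_2\ge s(n-s/2)$ possible outgoing edges. By (3) and $\binom{2n}{s}\le(2en/s)^s$, some set of size $s$ violates (E1) with probability at most
$$\Big(\frac{2en}{s}(\log n)^{2F}e^{-q(n-s/2)}\Big)^s\le\Big(2e^{3-x}\,\frac{e^{qs/2}}{s}\Big)^s .$$
The function $e^{qs/2}/s$ is log-convex. It equals $1+o(1)$ at $s=1$ and $n^{-1/2+o(1)}$ at $s=n$, so it is at most $2$ on $[1,n]$ for large $n$. Therefore (E1) fails with probability at most $\sum_{s\ge1}(4e^{3-x})^s\to0$. $\square$

### B.2 Proof of Theorem 1

*Proof.* Part (a) follows from Lemmas 2 and 3.

For part (b), the $n$ row degrees are independent, and each equals $2F$ with probability
$$\binom n{2F}p^{2F}(1-p)^{n-2F}\approx\frac{(\log n)^{2F}}{(2F)!}\,e^{-np}=\frac{e^x}{(2F)!\,n}.$$
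So with high probability some row $i$ has exactly $2F$ neighbors. Split them into sets $A_1,A_2$ of size $F$. Both sets are $F$-local.

Let the observed entries be $2$ on $\{i\}\times A_1$ and $1$ elsewhere. These data have two explanations:

- the all-ones matrix, corrupted on $A_1$;
- the all-ones matrix with row $i$ doubled, corrupted on $A_2$.

Take a column $j\notin A_1\cup A_2$. Both $i$ and $j$ are normal in each explanation, but the true entry $(i,j)$ is $1$ in the first and $2$ in the second. No output is correct for both. $\square$

This completes the proof of the main theorem.

## C Further Results: Arbitrary Graphs

### C.1 Proof of Theorem 2

*Proof. (Sufficiency)* We first define a graph $G'$ on the normal nodes and two tolerances $f^\pm(z)\le F$.

In case (b), take $G'=G-A$ and $f^\pm=F$.

In case (a), robustness applied to $\{z\}$ and its complement gives $\deg z>2F$. Each node receives at most $F$ messages that differ from the sender's value. The proof of Lemma 1 therefore works with all nodes regarded as normal, and we regard them so. Let $G'$ consist of the right entries. A wrong entry at $z$ multiplies the incoming value by a fixed factor $\lambda\ne1$. Let $f^+(z)$ be $F$ minus the number of these factors below $1$, and let $f^-(z)$ be $F$ minus the number above $1$.

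In both cases,
$$f^+(z)+f^-(z)<\deg_{G'}z. \tag{4}$$

Fix $t$ and write $I(t)=[m,M]$ and $D=M-m$. Let $H_0$ and $L_0$ be the normal nodes on the sending side that lie strictly above and strictly below the midpoint, respectively. Let $H_{r+1}$ consist of the normal nodes $z$ on the other side with at most $f^+(z)$ neighbors in $G'$ outside $H_r$. Define $L_{r+1}$ likewise with $f^-$. By (4) and induction, $H_r\cap L_r=\emptyset$.

Following [5, 6], consider the symmetric function
$$\mathcal E(S,T)=e_{G'}(S,T)-\sum_{z\in S\cup T}\Big(\deg_{G'}z-f^+(z)-\tfrac12\Big).$$
The unique maximizer of $\mathcal E(H_r,\cdot)$ over subsets of the other side is $H_{r+1}$. Hence $\mathcal E(H_r,H_{r+1})>\mathcal E(H_{r-1},H_r)$ unless $H_{r+1}=H_{r-1}$, and once this equality holds it persists. With $K=2^{|V|}$ we obtain $H_{K+1}=H_{K-1}$, and similarly $L_{K+1}=L_{K-1}$.

So neither of the disjoint sets $H_K\cup H_{K+1}$ and $L_K\cup L_{K+1}$ is $(F+1)$-reachable in $G'$. Each normal node loses at most $F$ edges in passing from $G$ to $G'$, so $(2F+1)$-robustness of $G$ implies $(F+1)$-robustness of $G'$. Under either hypothesis, one of the two sets is therefore empty. We treat the first; the second is symmetric.

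Choose $c\in(0,1/2]$, requiring in case (a) that $c\le|\lambda-1|m_0/M_0$ for every factor $\lambda$. A factor below $1$ then always produces a message at most $M-cD$, and a factor above $1$ a message at least $m+cD$.

By induction, at time $t+r$ the normal nodes on the side of $H_r$ but outside $H_r$ have values at most $M-c\beta^rD$. Indeed, an updating normal node $z\notin H_{r+1}$ receives $f^+(z)+1$ messages this small along $G'$ and $F-f^+(z)$ more along wrong entries, so Lemma 1 applies. The length of $I$ thus shrinks by a factor of at most $1-c\beta^{K+1}$ every $K+1$ steps, and (1) gives recovery.

*(Necessity in (b))* Suppose $S_1,S_2$ are disjoint nonempty sets in $G-A$, neither $(F+1)$-reachable there. Start $S_1$ at value $1$ and all other nodes at value $2$. Choose the entries so that messages from $A$ to $S_1$ are halved and messages from $A$ to $S_2$ are doubled. The reverse messages are then doubled and halved, respectively. Leave all other entries right.

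By induction, all values stay in $[1,2]$, with $S_1$ at $1$ and $S_2$ at $2$. A node outside $S_1\cup S_2$ receives only messages in $[1,2]$. A node in $S_1\cup S_2$ receives at most $F$ messages above its value and at most $F$ below, and discards them all. By (1), recovery would force the ratio of any two normal values to tend to $1$, so it fails. $\square$

### C.2 Proof of Proposition 1

*Proof of (a).* Split the nodes into two sets, dividing each side as evenly as possible. Every node has at most $\lceil(3F+1)/2\rceil\le2F$ neighbors outside its set, so the graph is not $(2F+1)$-robust.

If $A$ is $F$-local, then $G-A$ is complete bipartite with at least $2F+1$ nodes per side. A nonempty set that is not $(F+1)$-reachable in it omits at most $F$ nodes of each side. Any two such sets intersect, so Theorem 2(b) applies. $\square$

*Proof of (b).* **The graph.** Let $F=10$, and let $P,Q$ be disjoint complete bipartite graphs with sufficiently large sides. To *attach* a node to $P$ or $Q$ means to join it to previously unused nodes on the appropriate side. Add the following nodes.

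- Three *leaders*: a row $\ell_1$ and columns $\ell_0,\ell_2$. Attach each to six nodes of $P$ and six of $Q$.
- Two *followers* $g_1,g_2$. Join $g_i$ to $\ell_i$ and attach it to $F$ nodes of $Q$.
- A *checker* for each pair $\{\ell_0,\ell_2\}$, $\{\ell_0,g_1\}$, $\{\ell_1,g_2\}$. Join it to both members. Attach it to $F-1$ nodes of $Q$ and to $2F+1$ nodes of $P$, called its *guards*. Attach each guard to $F$ nodes of $Q$.
- For each leader, follower, checker and guard, $F$ private corrupted neighbors, each attached to $2F+2$ nodes of $Q$.

Keeping the same leaders, add a mirror copy of the followers, checkers, guards and their corrupted neighbors, with $P$ and $Q$ exchanged. The corrupted set is $F$-local.

**Robustness.** Suppose $S_1,S_2$ are disjoint, nonempty and not $(2F+1)$-reachable. If such a set missed $P\cup Q$, it would miss in turn the corrupted nodes, leaders, followers and checkers, and so be empty. If it meets $P$, it omits at most $2F$ nodes of each side of $P$, and likewise for $Q$. We may therefore assume that $S_1$ meets $P$ but not $Q$, and $S_2$ meets $Q$ but not $P$.

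Then $S_1$ misses the corrupted nodes attached to $Q$. It contains a guard of each original checker. That guard already has $2F$ neighbors outside $S_1$, so the checker lies in $S_1$. The same count puts a member of the checker's pair in $S_1$, and shows that $g_i\in S_1$ forces $\ell_i\in S_1$. Hence $S_1$ contains two of the three leaders. So does $S_2$, a contradiction.

**Control of the corrupted nodes.** Start all normal values in $[1,4]$, where they remain by Lemma 1. At each corrupted node, leave the entry to its owner right. Choose its other entries so that $F+1$ incoming values are multiplied by $1/8$ and $F+1$ by $8$. All its messages lie in $[1/8,32]$, and it always retains one that is at most $1/2$ and one that is at least $8$. For a small fixed $\alpha$, its weights can therefore give it any value in $[1,4]$. So we may prescribe each message to its owner.

**The trajectory.** Call $P$ and the original checkers *high*, and $Q$ and the mirror checkers *low*. With $\beta=\alpha/4$, we maintain three properties.

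1. After step $t$, high values are at least $3+\beta^t$ and low values are at most $2-\beta^t$.
2. Leader $\ell_i$ moves to $3$ at steps $t\equiv i\pmod 4$, and to $2$ at steps $t\equiv i+2\pmod 4$.
3. A follower updated at step $t$ moves into $(3,3+\beta^{t+2}]$ if its leader is at $3$, and into $[2-\beta^{t+2},2)$ otherwise.

Initialize high nodes at $4$, low nodes at $1$, and the leaders and followers as these rules prescribe for steps $-1$ and $0$. The phases ensure that each checker's pair always has one member at least $3$ and one at most $2$.

For property 1, let private corrupted neighbors send $4$ to high owners and $1$ to low owners. A high node receives at most $F$ messages below $3$ and discards them. It has more than $F$ high neighbors, so the argument of Lemma 1 gives the next bound. Low nodes are symmetric.

For property 2, a leader's normal neighbors all lie outside $[2,3]$, with at most $6+4=F$ above and at most $F$ below. Their messages are discarded, and its corrupted neighbors send the required value.

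For property 3, the corrupted neighbors send $3+\beta^{t+2}$ or $2-\beta^{t+2}$, according to the leader. The follower is within $\beta^t$ of $[2,3]$, while its checker and attached nodes are at distance at least $\beta^{t-1}$. It therefore discards the messages of the checker and the attached nodes. Its degree is $2F+2$, so it retains at least two messages, of which at most one is the leader's. This puts its new value in the required interval.

Thus $P$ stays above $3$ and $Q$ stays below $2$, and recovery fails by (1). $\square$
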